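\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\CI}{\mathrm{CI}}

\title{The exact coverage error of the nonparametric bootstrap\\
for the smoothed MLE in the current status model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric bootstrap is known to be consistent for the smoothed maximum
likelihood estimator in the current status model. We determine the accuracy of the
resulting equal-tailed Studentized interval, under local smoothness and positivity
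conditions, for a smooth symmetric probability kernel and a deterministic bandwidth $h$.
If $nh^3\to\infty$ and $h=O(n^{-1/5})$, the interval undercovers by an amount of exact
order $(nh^3)^{-2/3}$ even when the smoothing bias is removed. If the event time density
has a nonzero derivative at the point of interest, no bandwidth with $h\to0$ and
$nh^3\to\infty$ gives a coverage error of smaller order than $n^{-4/21}$, and this order
is attained. For the smooth bootstrap the corresponding second-order coefficient is
strictly smaller for every such kernel, and a larger pilot bandwidth gives a coverage
error $O(n^{-1/5})$.
\end{abstract}

\section{Introduction}

Current status data are independent copies of a pair $(T,\Delta)$, where $T$ is an
inspection time and $\Delta$ records whether an event time, independent of $T$, has
already passed. The maximum likelihood estimator (MLE) $F_n$ of the event time
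distribution function $F_0$ converges at rate $n^{1/3}$, with a limit proportional to
$\mathbb C=\arg\max_s\{W(s)-s^2\}$, where $W$ is two-sided Brownian motion \cite{GW92}.
Efron's bootstrap does not reproduce limits of this type \cite{AH05,Ko08,SBW10}.

The smoothed MLE (SMLE) is asymptotically normal \cite{GJW10}, and two ways of
bootstrapping it have been justified for bandwidths $h\sim cn^{-1/5}$. The \emph{smooth
bootstrap} of \cite{GH18}, which builds on \cite{SX15}, redraws the indicators from a
smooth estimate of $F_0$. The \emph{nonparametric bootstrap} resamples the pairs.
Groeneboom and Hendrickx \cite{GH17} proved its consistency by showing that the
bootstrapped MLE, although it has the wrong limit law, converges at the right rate. Both
results are of first order, and \cite{GH17} leaves open which method is better.

In this paper we show that the inconsistency of the bootstrapped MLE returns in the second
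order and limits the accuracy of the interval of \cite{GH17}. We work at a point $t$ where
the densities of the event time and the inspection time are smooth and positive, with a
smooth symmetric probability kernel and deterministic bandwidths. Let $b_n$ be the
standardized smoothing bias and $z$ the normal critical value. For $nh^3\to\infty$,
$h=O(n^{-1/5})$ and $b_n\to0$, we prove that the coverage probability is
\[
1-\alpha-z\phi(z)\{b_n^2+\Gamma\e_n^2\}\{1+o(1)\},
\qquad \e_n^2\asymp(nh^3)^{-2/3},
\]
where $\Gamma$ is a universal positive constant. The two terms have the same sign, and
undersmoothing reduces the first only by enlarging the second. If $F_0''(t)\ne0$, the best
coverage error over all bandwidths with $h\to0$ and $nh^3\to\infty$ is of exact order
$n^{-4/21}$.

We obtain a similar expansion for the smooth bootstrap when $nh^3$ grows at least like a
power of $n$. With equal pilot and estimation bandwidths, its coefficient is smaller than
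$\Gamma$ in absolute value for every admissible kernel. This answers the question of
\cite{GH17} as far as second-order coverage is concerned. With a larger pilot bandwidth
the smooth bootstrap beats the rate $n^{-4/21}$ by a power of $n$.

For ordinary kernel estimators, coverage expansions are given in \cite{Ha92,CCF18}. There,
undersmoothing with a second-order kernel gives a two-sided error $O(n^{-2/3})$, and no
term like $\e_n^2$ occurs. First-order comparisons of smoothed isotonic estimators with
kernel estimators are made in \cite{VL03,DL14}. From \cite{DL14} we take the idea of
expressing the difference through the distance between a cumulative process and its convex
minorant. The local limit of this distance is studied in \cite{DT03,KL06}. Rates of
approximation by the law of $\mathbb C$ for the unsmoothed isotonic estimator are given in
\cite{HK22}. Oversmoothed pilot estimates are used in \cite{HM91} and, for monotone
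regression, in \cite{GJ23}, in both cases to capture the smoothing bias. We know of no
earlier coverage expansion for bootstrap intervals around a smoothed isotonic estimator.

Section \ref{sec:model} gives the assumptions and introduces three universal constants.
Section \ref{sec:boot} contains the expansion for the nonparametric bootstrap. In Section
\ref{sec:appl} we derive the lower bound and compare the two bootstrap methods. Section
\ref{sec:disc} discusses the scope of the results, and the proofs are in Section
\ref{sec:app}.

\section{The current status model and the SMLE}\label{sec:model}

Let $(T_1,\Delta_1),\dots,(T_n,\Delta_n)$ be i.i.d., with $T_i\sim G$ and
$P(\Delta_i=1\mid T_i)=F_0(T_i)$. The MLE $F_n$ is the isotonic regression of the
$\Delta_i$ on the $T_i$, given by the slopes of the greatest convex minorant of the cusum
diagram \cite{GW92}. Every MLE below is extended to $\R$ as a right-continuous step
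function which starts at zero and jumps only at inspection times in the sample from which
it is computed. With $K_h=h^{-1}K(\cdot/h)$, the SMLE is
\[
\tilde F_{nh}(t)=\int K_h(t-u)F_n(u)\,du .
\]
We fix $t$ and assume the following throughout.
\begin{itemize}
\item[(A)] $G$ is continuous. In a neighborhood of $t$, $F_0$ has a continuously
differentiable density $f_0$ and $G$ has a twice continuously differentiable density $g$.
Moreover $f_0(t)>0$ and $g(t)>0$.
\item[(K)] $K$ is a symmetric probability density which vanishes outside $[-1,1]$ and has a
Lipschitz second derivative on $\R$.
\end{itemize}
The triweight kernel used in \cite{GH17} satisfies (K). Put
$\sigma_0^2=F_0(t)\{1-F_0(t)\}$ and
\[
\bar F_h=\int K_h(t-u)F_0(u)\,du,\qquad
\sigma_{nh}^2=\frac1n\int K_h(t-u)^2\,\frac{F_0(u)\{1-F_0(u)\}}{g(u)}\,du .
\]
These are the mean and variance of the linear ``toy estimator'' of \cite{GH17}. For a
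deterministic target $\theta_n$, usually $F_0(t)$, define
\begin{equation}\label{eq:be}
b_n=\frac{\bar F_h-\theta_n}{\sigma_{nh}},\qquad
\e_n^2=\frac{\int (K')^2}{\int K^2}
\left\{\frac{\sigma_0^2}{nh^3g(t)f_0(t)^2}\right\}^{2/3}.
\end{equation}
Up to a constant, $\e_n$ is the ratio of the length of a step of the MLE to the bandwidth.

For a continuous function $w$ on $\R$ with $w(s)=o(s^2)$ at infinity, let $D_w\ge0$ be the
difference between $s\mapsto w(s)+s^2/2$ and its greatest convex minorant. Let $W$ and
$\hat W$ be independent standard two-sided Brownian motions, and put
\[
\bar D(s)=E\{D_{W+\hat W}(s)\mid W\}-D_W(s).
\]
Adding an affine function to $w$ does not change $D_w$, so $D_W$ and $\bar D$ are
stationary. Define
\begin{equation}\label{eq:const}
\mu=\tfrac13ED_W(0),\qquad v_1=\int\cov\{D_W(0),D_W(s)\}\,ds,\qquad
v_2=\int\cov\{\bar D(0),\bar D(s)\}\,ds .
\end{equation}

\begin{lemma}\label{lem:const}
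The constants in \eqref{eq:const} are finite, and
\[
\mu=\tfrac13\,2^{4/3}E\mathbb C^2>0,\qquad 0\le v_1\le\mu/2,\qquad v_2\ge0 .
\]
\end{lemma}

The value $E\mathbb C^2\approx0.26356$ computed in \cite{GW01} gives $\mu\approx0.2214$.

\section{Bootstrapping the SMLE}\label{sec:boot}

Let $(M_{n1},\dots,M_{nn})$ be multinomial$(n;1/n,\dots,1/n)$ weights, independent of the
data. Let $\hat F_n$ be the MLE in the weighted sample and $\tilde F^*_{nh}$ the
corresponding SMLE. Following \cite[Section 4.1]{GH17}, put
\[
S_{nh}=\frac1{n^2}\sum_{i=1}^nK_h(t-T_i)^2\{\Delta_i-F_n(T_i)\}^2,\qquad
S^*_{nh}=\frac1{n^2}\sum_{i=1}^nM_{ni}K_h(t-T_i)^2\{\Delta_i-\hat F_n(T_i)\}^2 .
\]
Let $Q^*_\beta$ be the exact conditional $\beta$-quantile, given the data, of
$\{\tilde F^*_{nh}(t)-\tilde F_{nh}(t)\}/\sqrt{S^*_{nh}}$. A ratio with denominator zero is
read as zero. The interval is
\begin{equation}\label{eq:CI}
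\CI_n=\Bigl[\tilde F_{nh}(t)-Q^*_{1-\alpha/2}\sqrt{S_{nh}},\;
\tilde F_{nh}(t)-Q^*_{\alpha/2}\sqrt{S_{nh}}\Bigr].
\end{equation}
We fix $\alpha\in(0,1)$ and write $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ and $\phi$ are
the standard normal distribution function and density.

\begin{theorem}\label{thm:np}
Assume (A) and (K), and let $nh^3\to\infty$ and $h=O(n^{-1/5})$. For every deterministic
sequence $\theta_n$,
\[
P\{\theta_n\in\CI_n\}=1-\alpha-z\phi(z)\{b_n^2+\Gamma\e_n^2\}
+O\bigl(b_n^4+\e_n^{11/5}\bigr),
\]
where
\begin{equation}\label{eq:Gamma}
\Gamma=2(2^{2/3}-1)(2\mu-v_1)+2v_2\;\ge\;3(2^{2/3}-1)\mu\;>\;\tfrac74\mu .
\end{equation}
The same expansion holds for the interval without Studentization.
\end{theorem}

The factor $2^{2/3}$ has the following origin. Isotonization shrinks the normal linear part
of the standardized SMLE by the factor $1-\mu\e_n^2$ and adds an independent term of order
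$\e_n$. In a bootstrap sample the MLE sees the original noise together with the resampling
noise, as in \cite{AH05}. The noise variance is doubled, and the shrinkage factor becomes
$1-2^{2/3}\mu\e_n^2$. The bootstrap therefore underestimates the spread of the linear part.
The independent terms work partly in the other direction, and the inequality
$v_1\le\mu/2$ shows that they cannot compensate.

\section{Applications}\label{sec:appl}

\subsection{Bandwidth selection}

For $\theta_n=F_0(t)$ and $h\to0$ we have $\Gamma\e_n^2=\kappa_1(nh^3)^{-2/3}$ and
$b_n^2=\{\kappa_2+o(1)\}nh^5$, where
\[
\kappa_1=\Gamma\,\frac{\int(K')^2}{\int K^2}
\left\{\frac{\sigma_0^2}{g(t)f_0(t)^2}\right\}^{2/3},\qquad
\kappa_2=\frac{g(t)f_0'(t)^2\{\int u^2K(u)\,du\}^2}{4\sigma_0^2\int K^2}.
\]

\begin{corollary}\label{cor:lower}
Assume (A), (K) and $f_0'(t)\neq0$. For every deterministic sequence $h\to0$ with
$nh^3\to\infty$,
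\[
\liminf_{n\to\infty}\;n^{4/21}\bigl[1-\alpha-P\{F_0(t)\in\CI_n\}\bigr]\;\ge\;
7z\phi(z)\Bigl(\frac{\kappa_1}5\Bigr)^{5/7}\Bigl(\frac{\kappa_2}2\Bigr)^{2/7}>0 .
\]
For $h\sim\{2\kappa_1/(5\kappa_2)\}^{1/7}n^{-5/21}$ the limit exists and equals the bound.
\end{corollary}

\begin{remark}
Two remedies for the bias are examined in \cite{GH17}. Undersmoothing with
$h\asymp n^{-1/4}$ gives, by Theorem \ref{thm:np}, undercoverage of exact order $n^{-1/6}$.
Subtracting the true asymptotic bias amounts to taking
$\theta_n=F_0(t)+\frac12h^2f_0'(t)\int u^2K(u)\,du$. If $f_0'$ is Lipschitz near $t$ and
$h\asymp n^{-1/5}$, then $b_n=O(n^{-1/5})$, and undercoverage of exact order $n^{-4/15}$
remains.
\end{remark}

\begin{remark}
The first simulation in \cite{GH17} has uniform distributions on $[0,2]$, $n=1000$,
$h=2n^{-1/5}$ and the triweight kernel, for which $\int(K')^2/\int K^2=3.9$. At $t=1$ this
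gives $b_n=0$ and $\e_n^2\approx0.245$. With the lower bound $3(2^{2/3}-1)\mu\approx0.39$
in place of $\Gamma$, the leading error term for $\alpha=0.05$ is about $0.011$. This only
indicates the scale, since we do not bound the remainder at a fixed $n$.
\end{remark}

\subsection{Comparison with the smooth bootstrap}

In the smooth bootstrap the $T_i$ are kept, and independent indicators $\Delta_i^\circ$ are
drawn with success probabilities $\tilde F_{nh_0}(T_i)$, where $h_0$ is a pilot bandwidth.
Let $\tilde F^\circ_{nh}$ and $S^\circ_{nh}$ be $\tilde F_{nh}$ and $S_{nh}$ computed from
the pairs $(T_i,\Delta^\circ_i)$. The interval $\CI_n^\circ$ is \eqref{eq:CI} with the
conditional quantiles of
\[
\Bigl\{\tilde F^\circ_{nh}(t)-\int K_h(t-u)\tilde F_{nh_0}(u)\,du\Bigr\}
\Big/\sqrt{S^\circ_{nh}} .
\]
For $h_0=h$ this is the interval of \cite{GH18}. For $\lambda\ge1$ define
\[
\rho_K(\lambda)=\int K'\,(K_\lambda*K')\Big/\int(K')^2 .
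\]

\begin{theorem}\label{thm:smooth}
Assume (A) and (K), and let $n^{\delta-1/3}\le h\le h_0=O(n^{-1/5})$ for some $\delta>0$.
For every deterministic sequence $\theta_n$,
\[
P\{\theta_n\in\CI^\circ_n\}=1-\alpha-z\phi(z)\{b_n^2+2\mu\rho_K(h_0/h)\,\e_n^2\}
+O\bigl(b_n^4+\e_n^{11/5}\bigr).
\]
\end{theorem}

The smooth bootstrap has the right noise level, and $v_1$ and $v_2$ do not appear. Its
error arises because the random curvature of the pilot estimate is correlated with the
estimation error. The size of this effect has a bound that does not depend on the kernel.

\begin{lemma}\label{lem:kernel}
Under (K), $|\rho_K(1)|\le7/8$, and $\rho_K(\lambda)=O(\lambda^{-3})$ as
$\lambda\to\infty$.
\end{lemma}

\begin{corollary}\label{cor:compare}
Assume (A) and (K).
\begin{itemize}
\item[(i)] If $n^{\delta-1/3}\le h=h_0=O(n^{-1/5})$ for some $\delta>0$, and $b_n=O(\e_n)$,
then
\[
\limsup_{n\to\infty}
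\frac{|P\{\theta_n\in\CI_n^\circ\}-(1-\alpha)|}{|P\{\theta_n\in\CI_n\}-(1-\alpha)|}<1 .
\]
\item[(ii)] If $h\asymp n^{-6/25}$ and $h_0\asymp n^{-1/5}$, then
$P\{F_0(t)\in\CI_n^\circ\}=1-\alpha+O(n^{-1/5})$.
\end{itemize}
\end{corollary}

Part (i) follows from the two theorems, because $2\mu|\rho_K(1)|\le7\mu/4<\Gamma$. It
applies to $\theta_n=F_0(t)$ when $h\asymp n^{-1/4}$ or $h\asymp n^{-5/21}$, and when
$h\asymp n^{-1/5}$ if $F_0$ is linear near $t$. In part (ii) we have $b_n^2=O(n^{-1/5})$,
$\rho_K(h_0/h)\e_n^2=O(n^{-23/75})$ and $\e_n^{11/5}=O(n^{-77/375})$.

\section{Discussion}\label{sec:disc}

The cube root rate of the bootstrapped MLE is enough for first-order validity. At the next
order its law matters, and the bootstrap has this law wrong. The resulting error is not
removed by Studentization or by knowledge of the smoothing bias.

Corollary \ref{cor:lower} is a lower bound for the interval \eqref{eq:CI} and its
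non-Studentized version. Corollary \ref{cor:compare}(ii) shows that it is not a lower bound
for all intervals around the SMLE. We have not treated data-driven bandwidths, higher-order
kernels, boundary points or iterated bootstraps. We do not claim that the exponent $11/5$
in the remainders, or the rate $n^{-1/5}$ for the smooth bootstrap, is optimal. It would
also be useful to evaluate $v_1$ and $v_2$, which we have only bounded.

\section{Appendix}\label{sec:app}

We use two notions of smallness. We write $X_n=\Ot(x_n)$ if for every $p$ there is a $C$
such that
\[
P(|X_n|>x_n\log^Cn)\le\exp(-\log^pn)\quad\text{for all large }n .
\]
Uniform bounds of this type are preserved under maxima over polynomially many indices. With
$N\to\infty$ as defined below, $X_n$ is \emph{negligible} if there is a $C$ such that
$P(|X_n|>CN^{-11/5})=O(N^{-p})$ for all $p$. We write $X_n\approx X_n'$ if $X_n-X_n'$ is
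negligible. The inner product of $L_2(\R)$ is $\langle\cdot,\cdot\rangle$.

\subsection{Local coordinates}\label{sec:local}

Put
\[
\ell=\Bigl\{\frac{\sigma_0^2}{ng(t)f_0(t)^2}\Bigr\}^{1/3},\qquad a=f_0(t)\ell,\qquad
\bar n=ng(t)\ell,\qquad N=h/\ell .
\]
Then $a^2\bar n=\sigma_0^2$ and $\e_n\asymp1/N$. In this subsection we only need $h\to0$
and $N\to\infty$. If also $h=O(n^{-1/5})$, then $N=O(n^{2/15})$, and so
\begin{equation}\label{eq:range}
h=O(N^{-3/2}),\qquad n^{-1/6}\log^Cn=O(N^{-6/5})\quad\text{for every }C .
\end{equation}
In that case terms $\Ot(N^{-1}n^{-1/6})$ and $\Ot(n^{-1/3})$ are negligible.

In the coordinate $s=(u-t)/\ell$ define
\[
m_n(s)=\frac{F_0(u)-F_0(t)}a,\quad \Psi_n(s)=\frac{F_n(u)-F_0(t)}a,\quad
g_n(s)=\frac{g(u)}{g(t)},\quad q_n(s)=\frac{F_0(u)\{1-F_0(u)\}}{\sigma_0^2}.
\]
With $s_i=(T_i-t)/\ell$ and point masses $1_{s_i}$, let
\[
\gamma_n=\frac1{\bar n}\sum_i1_{s_i},\qquad
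\xi_n=\frac1{a\bar n}\sum_i\{\Delta_i-F_0(T_i)\}1_{s_i}.
\]
The versions with weights $M_{ni}$ are $\hat\Psi_n,\hat\gamma_n,\hat\xi_n$. A \emph{cell}
is an interval $I_j=(j,j+1]$, $j\in\mathbb Z$. For the data we only use cells that
correspond to a fixed small neighborhood of $t$, on which $m_n'$, $g_n$ and $q_n$ lie in
$[2/3,3/2]$.

More generally, consider a nondecreasing function $m$, a measure $\gamma$ and a noise $\xi$.
Either $\gamma$ is finitely supported and $\xi$ is a signed measure on its atoms, or
$\gamma$ is Lebesgue measure, $m'\ge1/2$ and $\xi$ is given by the increments of a Brownian
path. Form the cusum diagram of $m\,d\gamma+d\xi$ against $\gamma$. Let $\Psi$ be the slope
of its greatest convex minorant, made right-continuous as for the MLE, and let $D\ge0$ be
the distance of the diagram from the minorant. Then
\begin{equation}\label{eq:dD}
dD=d\xi+(m-\Psi)\,d\gamma .
\end{equation}
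The function $\Psi$ is constant on every interval on which $D>0$. Each $x$ lies between
zeros $\tau^-\le x\le\tau^+$ of $D$ such that $\Psi=\Psi(x)$ holds $\gamma$-a.e.\ on
$(\tau^-,\tau^+]$. With oriented integrals over half-open intervals, put
\begin{equation}\label{eq:Dr}
D^r(s)=\min_{|y|\le r}\;\sup_{|x-s|\le r}\;\int_x^s\bigl[d\xi+\{m-m(s)-y\}\,d\gamma\bigr].
\end{equation}
The choices $x=s$ and $y=0$ show that $0\le D^r(s)\le\sup_{|x-s|\le r}|\int_x^sd\xi|$.

\begin{lemma}\label{lem:loc}
Let $\lambda\ge1$ and $r\ge30\lambda$, and let $1/2\le m'\le2$ on $[s-r,s+r]$. Suppose that
$\gamma(I)>0$ and $|\xi(I)|\le\lambda\gamma(I)$ for every bounded interval $I$ containing a
cell that lies in $[s-r,s+r]$. Then:
\begin{itemize}
\item[(i)] $|\Psi-m|\le5\lambda$ on $[s-r+2,s+r-2]$, and each subinterval of length greater
than $20\lambda$ contains a zero of $D$;
\item[(ii)] $\Psi$ and $D$ are unchanged on $[s-1,s+1]$ if the diagram is restricted to an
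interval containing $[s-r,s+r]$;
\item[(iii)] $D(s)=D^r(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $x\in I_j$ take $I=(\tau^-,j+2]$. By \eqref{eq:dD},
\[
0\le D(j+2)\le\gamma(I)\{\lambda+m(j+2)-\Psi(x)\},
\]
so $\Psi(x)\le m(x)+4+\lambda$. The interval $(j-1,\tau^+]$ gives the lower bound. As
$m'\ge1/2$, $\Psi$ cannot be constant over a length greater than $20\lambda$. This proves
(i).

Hence $D$ has zeros in $[s-25\lambda,s-3]$ and in $[s+3,s+25\lambda]$. Between two zeros,
the minorant equals the minorant of that piece of the diagram. Together with
$\gamma(s-3,s-1]>0$ this gives (ii).

The integral in \eqref{eq:Dr} equals $D(s)-D(x)+\int_x^s\{\Psi-m(s)-y\}\,d\gamma$. For
$y=\Psi(s)-m(s)$ this is at most $D(s)$ for all $x$. For any $y$ it is at least $D(s)$ at
one of the two zeros $\tau^\pm$ belonging to $s$, and these can be chosen within distance
$25\lambda$ of $s$. This proves (iii).
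\end{proof}

Let $B$ be a Brownian motion of variance $1$ or $2$. The variable
$\sup_{I\supset I_j}|\int_IdB|/|I|$ is the supremum of a bounded Gaussian process and so has
Gaussian tails. Thus, when $1/2\le m'\le2$ and $\xi=dB$, the hypotheses of Lemma
\ref{lem:loc} with $\lambda=r/30$ hold for all $|s|\le N$, except on an event of probability
$O(Ne^{-cr^2})$. If $m$ is linear, then $D(s)$ and $D^r(s)$ are both bounded by
$\sup_x\{B(s)-B(x)-(x-s)^2/4\}$, which has all moments. In this case
\begin{equation}\label{eq:Lp}
E|D(s)-D^r(s)|^p=O(e^{-c_pr^2})\qquad\text{for every }p\ge1 .
\end{equation}

For the data, Bernstein's inequality gives the first of the bounds
\begin{equation}\label{eq:basic}
\gamma_n(j,x]-\int_j^xg_n=\Ot(n^{-1/3}),\qquad
\xi_n(I)/\gamma_n(I)^{1/2}=\Ot(1),
\end{equation}
uniformly in the cell and in $x\in I_j$. Hoeffding's inequality, given the $T_i$, gives the
second, uniformly over the $O(n^2)$ relevant intervals $I$. The same bounds hold for
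$\hat\gamma_n$ and $\hat\xi_n$; for the second, condition also on the weights and use
$\max_iM_{ni}=\Ot(1)$. So Lemma \ref{lem:loc} applies with $\lambda$ and $r$ equal to powers
of $\log n$. Writing $D_n$ for the distance belonging to $(m_n,\gamma_n,\xi_n)$, we get
\begin{equation}\label{eq:crude}
\Psi_n-m_n=\Ot(1),\qquad D_n=\Ot(1),
\end{equation}
uniformly over a smaller fixed neighborhood of $t$. The same holds for $\hat\Psi_n$ and
$\hat D_n$.

For a Lipschitz function $\psi$ supported in this range, \eqref{eq:dD} and integration by
parts give
\begin{equation}\label{eq:decomp}
\int\psi(\Psi_n-m_n)g_n\,ds=\int\psi\,d\xi_n+\int\psi'D_n\,ds
-\int\psi(\Psi_n-m_n)(d\gamma_n-g_n\,ds).
\end{equation}
Since $\Psi_n$ and $m_n$ are monotone, \eqref{eq:basic} and \eqref{eq:crude} show that
\begin{equation}\label{eq:design}
\int_{I_j}\psi(\Psi_n-m_n)(d\gamma_n-g_n\,ds)
=\Ot\bigl(n^{-1/3}\{\|\psi\|_\infty+\|\psi'\|_\infty\}\bigr).
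\end{equation}
Both displays also hold with hats.

Define
\[
k_0(s)=\frac{a}{\sigma_{nh}N}K(s/N),\qquad \chi=k_0/g_n,\qquad k=k_0(q_n/g_n)^{1/2}.
\]
The standardized estimators are
\[
Y_n=\frac{\tilde F_{nh}(t)-\bar F_h}{\sigma_{nh}}=\int\chi(\Psi_n-m_n)g_n\,ds,\qquad
\hat Y_n=\frac{\tilde F^*_{nh}(t)-\bar F_h}{\sigma_{nh}}=\int\chi(\hat\Psi_n-m_n)g_n\,ds .
\]
The functions $k$ and $\chi$ vanish outside $[-N,N]$, and their $i$th derivatives are
$O(N^{-1/2-i})$ for $i=0,1,2$. Furthermore
\begin{equation}\label{eq:k}
\|k\|_2=1,\qquad \|k'\|_2^2=\e_n^2\{1+O(h)\},\qquad \|k'-\chi'\|_\infty=O(hN^{-3/2}).
\end{equation}

Finally, let $\bar S=n^{-1}\int K_h(t-u)^2F_0(u)\{1-F_0(u)\}g(u)\,du$. By \eqref{eq:crude},
Bernstein's inequality and $(nh)^{-1/2}=O(n^{-1/3})$,
\begin{equation}\label{eq:stud}
S_{nh}/\bar S=1+\Ot(n^{-1/3}),\qquad S^*_{nh}/\bar S=1+\Ot(n^{-1/3}).
\end{equation}

\subsection{Gaussian approximation}

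From now on $h=O(n^{-1/5})$, unless stated otherwise. We use two classical couplings, in
which $c$ and $C$ are absolute constants.
\begin{itemize}
\item (Sakhanenko \cite{Sa84}.) Independent centered variables $X_1,\dots,X_\nu$ with
$|X_i|\le1$ can be coupled with independent centered normal variables $X_i'$ of the same
variances so that $E\exp\{c\max_l|\sum_{i\le l}(X_i-X_i')|\}\le1+\nu$.
\item (Koml\'os, Major and Tusn\'ady \cite{KMT75}.) The empirical distribution function
$\mathbb U_\nu$ of $\nu$ uniform variables can be coupled with a Brownian bridge $\mathbb B$
so that
$P\{\sup_u|\nu(\mathbb U_\nu(u)-u)-\nu^{1/2}\mathbb B(u)|>C\log\nu+y\}\le Ce^{-cy}$ for all
$y>0$.
\end{itemize}
Put $\omega=(q_ng_n)^{1/2}$, so that $\chi\omega=k$.

\begin{lemma}\label{lem:couple}
There are standard two-sided Brownian motions $W$ and $\hat W$ with the following
properties.
\begin{itemize}
\item[(i)] $W$ is independent of $(T_1,\dots,T_n)$. The weights are independent of
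$\mathcal F=\sigma(\text{data},W)$, and $\hat W$ is independent of $\mathcal F$.
\item[(ii)] On each cell, the increments of $W$ are generated from the observations in that
cell, and those of $\hat W$ from these observations and their weights. The randomizations
used for this are independent.
\item[(iii)] Let $\zeta$ be $d\xi_n-\omega\,dW$ or $d\hat\xi_n-\omega\,d(W+\hat W)$.
Uniformly in the cell,
\[
\zeta(I_j)=\Ot(n^{-1/3}),\qquad \sup_{x\in I_j}|\zeta(j,x]|=\Ot(n^{-1/6}).
\]
Consequently $\int_{I_j}\psi\,d\zeta=\Ot(n^{-1/3}\|\psi\|_\infty+n^{-1/6}\|\psi'\|_\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a cell, put $\bar v(x)=\int_j^x\omega^2$, and note that $a\bar n\asymp n^{1/3}$. Given
the $T_i$, Sakhanenko's coupling approximates $x\mapsto\xi_n(j,x]$ within $\Ot(n^{-1/3})$ by
a centered Gaussian process with independent increments and variance function
$v(x)=\int_{(j,x]}q_n\,d\gamma_n$. Write this process as
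$v(j+1)^{1/2}\beta\{v(x)/v(j+1)\}$, where $\beta$ is conditionally a standard Brownian motion
on $[0,1]$. If $v(j+1)=0$, take an independent $\beta$. Define $W$ on the cell by
\begin{equation}\label{eq:defW}
\int_j^x\omega\,dW=\bar v(j+1)^{1/2}\beta\{\bar v(x)/\bar v(j+1)\}.
\end{equation}
By \eqref{eq:basic}, $\sup|v-\bar v|=\Ot(n^{-1/3})$. The Brownian modulus of continuity gives
the second bound in (iii). At $x=j+1$ both time arguments equal $1$, which gives the first.

For the bootstrap, condition on $\mathcal F$ and on the number of draws in each cell. Suppose
our cell has $\nu$ observations and $\hat\nu$ draws; then $\hat\nu/\nu=1+\Ot(n^{-1/3})$. List
the observations with $\Delta_i=0$ in increasing order of $T_i$, followed by those with
$\Delta_i=1$ in increasing order. Let them correspond to consecutive subintervals of $[0,1]$
of length $1/\nu$, so that the draws come from $\hat\nu$ uniform variables. The values
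$\{\Delta_i-F_0(T_i)\}1_{\{s_i\le x\}}$ define a step function $f_x$ on $[0,1]$ of variation
at most $4$. The second coupling gives, uniformly in $x$,
\[
\hat\xi_n(j,x]=\frac{\hat\nu}\nu\,\xi_n(j,x]
+\frac{\hat\nu^{1/2}}{a\bar n}\int f_x\,d\mathbb B+\Ot(n^{-1/3}).
\]
Replace $\mathbb B(u)$ by the Brownian motion $\mathbb B(u)+uZ$, with $Z$ an independent
standard normal variable. This adds $Z\hat\nu^{1/2}\nu^{-1}\xi_n(j,x]=\Ot(n^{-1/3})$. Hence
$(\hat\xi_n-\xi_n)(j,x]$ is within $\Ot(n^{-1/3})$ of a conditionally centered Gaussian
process with independent increments. Its variance function is
$\hat\nu(a\bar n)^{-2}\int f_x^2=\bar v(x)+\Ot(n^{-1/3})$, by Bernstein's inequality. Define
$\hat W$ from this process as in \eqref{eq:defW}.

Outside the cells in use, complete $W$ and $\hat W$ by independent increments. In both
constructions the conditional law of the resulting process is Wiener measure, which gives
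(i).
\end{proof}

For a path $w$ define
\[
L(w)=-\int k'w=\int k\,dw,\qquad R(w)=\int k'D_w .
\]

\begin{lemma}\label{lem:approx}
There are constants $c_n,\hat c_n=O(N^{-17/10})$ such that
\begin{align*}
Y_n&=L(W)+R(W)+c_n+\Ot(N^{-1}n^{-1/6}),\\
\hat Y_n&=L(W+\hat W)+R(W+\hat W)+\hat c_n+\Ot(N^{-1}n^{-1/6}).
\end{align*}
\end{lemma}

\begin{proof}
We prove the second statement; the first is proved in the same way. Put $B=W+\hat W$. Let $r$
be a power of $\log n$ and $|s|\le N$. By \eqref{eq:basic} and Lemma \ref{lem:couple}(iii),
the integrals in \eqref{eq:Dr} for the bootstrap sample and for $B(s)+s^2/2$ differ uniformly
by $\Ot(n^{-1/6}+h)=\Ot(n^{-1/6})$. Lemma \ref{lem:loc}(iii) gives
\[
\sup_{|s|\le N}|\hat D_n(s)-D_B(s)|=\Ot(n^{-1/6}).
\]
By \eqref{eq:decomp}, $\hat Y_n-L(B)-R(B)$ is the sum over $O(N)$ cells of
\[
E_j=\int_{I_j}\chi\,(d\hat\xi_n-\omega\,dB)+\int_{I_j}(\chi'\hat D_n-k'D_B)\,ds
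-\int_{I_j}\chi(\hat\Psi_n-m_n)(d\hat\gamma_n-g_n\,ds).
\]
Lemma \ref{lem:couple}(iii), \eqref{eq:design} and \eqref{eq:k} show that
$E_j=\Ot(N^{-3/2}n^{-1/6})$.

It remains to prove square root cancellation in this sum. Fix $p$. Let $E_j'$ be $E_j$ computed
from the diagrams restricted to $[j-r,j+r]$, and replaced by zero if it is undefined or
exceeds $N^{-3/2}n^{-1/6}\log^Cn$ in absolute value. By Lemma \ref{lem:loc}(ii), we can choose
$C$ and a power $r$ of $\log n$ so that $E'_j=E_j$ for all $j$, except with probability
$\exp(-\log^{p+1}n)$.

Now carry out the construction of Lemma \ref{lem:couple}(ii) with a Poisson$(n)$ number of
observations and independent Poisson$(1)$ weights. Different cells are then independent, so
the $E_j'$ split into $O(r)$ families of independent bounded variables. By Hoeffding's
inequality, $\sum_jE_j'$ is within $N^{-1}n^{-1/6}\log^{C'}n$ of a constant, except with
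probability $\exp(-\log^{p+2}n)$. The actual model arises by conditioning the number of
observations and the total weight to be $n$. This event has probability of order $1/n$, so the
concentration bound persists. We may take $\hat c_n$ to be a median of $\sum_jE_j$, which does
not depend on $p$. It is $O(N^{-1/2}n^{-1/6}\log^Cn)=O(N^{-17/10})$ by \eqref{eq:range}.
\end{proof}

\subsection{The Gaussian functional and the proof of Lemma \ref{lem:const}}

In this subsection $r=N^{1/20}$, and $B$ is a Brownian motion of variance $\tau\in\{1,2\}$.

\begin{lemma}\label{lem:shift}
Let $\eta$ be a deterministic $C^2$ function with compact support, such that
$\|\eta'\|_\infty\le rN^{-3/2}$ and $\|\eta''\|_\infty\le rN^{-5/2}$. Let $H$ be a primitive
of $\eta$. Then
\[
R(B+H)\approx R(B)-\tau^{2/3}\mu\langle k',\eta'\rangle ,
\]
with bounds that do not depend on $\eta$.
\end{lemma}

\begin{proof}
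The function $D_{B+H}$ is the distance belonging to $m(s)=s+\eta(s)$ and $\xi=dB$. Except on
an event of probability $O(Ne^{-cr^2})$,
\[
R(B+H)-R(B)=\int k'(D^r_{B+H}-D^r_B).
\]
By \eqref{eq:Dr}, $|D^r_{B+H}-D^r_B|\le r^2\|\eta'\|_\infty$. So each cell contributes
$O(r^3N^{-3})$ to the integral, and cells more than $2r$ apart contribute independently. By
Hoeffding's inequality, the integral is within $O(r^4N^{-5/2})=O(N^{-23/10})$ of its mean,
except with probability $O(re^{-cr})$.

To find the mean, fix $s$ and replace $m$ in \eqref{eq:Dr} by its tangent at $s$, which has
slope $1+\eta'(s)$. This changes $D^r(s)$ by at most $r^3\|\eta''\|_\infty$. By Brownian
scaling, the distance process for a linear $m$ with slope $\kappa$ has the law of
\begin{equation}\label{eq:scale}
s\mapsto\tau^{2/3}\kappa^{-1/3}D_W(\tau^{-1/3}\kappa^{2/3}s).
\end{equation}
Using \eqref{eq:Lp}, we obtain
\begin{align*}
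E\{D^r_{B+H}(s)-D^r_B(s)\}&=3\mu\tau^{2/3}\bigl[\{1+\eta'(s)\}^{-1/3}-1\bigr]+O(r^4N^{-5/2})\\
&=-\tau^{2/3}\mu\,\eta'(s)+O(r^4N^{-5/2}).
\end{align*}
Integration against $k'$ finishes the proof, since $\|k'\|_1=O(N^{-1/2})$.
\end{proof}

Let $\bar k(s)=\int_0^sk$, $L=L(W)$ and $\hat L=L(\hat W)$. Put $W^\perp=W-L\bar k$ and
$\hat W^\perp=\hat W-\hat L\bar k$. Since $\|k\|_2=1$, the variables $L$ and $\hat L$ are
standard normal, and $L,\hat L,W^\perp,\hat W^\perp$ are independent. Define
\[
U=R(W^\perp),\qquad V=R(W^\perp+\hat W^\perp),\qquad
\bar V=E(V\mid W^\perp)=E(V\mid\mathcal F),\qquad \mu_2=2^{2/3}\mu .
\]

\begin{lemma}\label{lem:rep}
We have
\begin{equation}\label{eq:rep}
R(W)\approx U-\mu\e_n^2L,\qquad R(W+\hat W)\approx V-\mu_2\e_n^2(L+\hat L),
\end{equation}
and the remainders are $O(N^{-11/5})$ in every $L_p$. The variables $U$ and $V$ have means
$O(N^{-11/5})$ and are $O(N^{-9/10})$ in every $L_p$. Up to errors $O(N^{-3})$,
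\begin{equation}\label{eq:mom}
EU^2=v_1\e_n^2,\qquad EV^2=2^{5/3}v_1\e_n^2,\qquad E(\bar V-U)^2=v_2\e_n^2 .
\end{equation}
\end{lemma}

\begin{proof}
The map $w\mapsto D_w$ is $2$-Lipschitz in the supremum norm. Therefore
$x\mapsto R(B+x\bar k)$ has Lipschitz constant at most $2\|k'\|_1\|\bar k\|_\infty=O(1)$.
Apply Lemma \ref{lem:shift} with $\eta=xk$, for $x$ in a grid of mesh $N^{-3}$ in
$[-r^{1/2},r^{1/2}]$. Its conclusion then holds simultaneously for all $|x|\le r^{1/2}$.
Taking $x=-L(B)$ and using \eqref{eq:range} and \eqref{eq:k} gives \eqref{eq:rep}. The
remainders are bounded by a constant times $|L(B)|$, so the $L_p$ bounds follow. By
stationarity $ER(B)=ED_B(0)\int k'=0$, which gives the means.

By \eqref{eq:Lp}, $R(B)$ may be replaced in $L_p$ by $\int k'(D_B^r-ED_B^r)$. This is a sum of
$O(r)$ sums, each of $O(N/r)$ independent centered terms that are $O(N^{-3/2})$ in $L_p$. The
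Marcinkiewicz--Zygmund inequality bounds its $L_p$ norm by $O(r^{1/2}N^{-1})=O(N^{-9/10})$.

It also follows from \eqref{eq:Lp} that the covariance functions of $D_W$ and $\bar D$ decay
faster than any power. For such a covariance function $c$,
\[
\iint k'(s)k'(s')c(s-s')\,ds\,ds'=\|k'\|_2^2\int c+O(\|k'\|_2\|k''\|_2)
=\e_n^2\int c+O(N^{-3}).
\]
By \eqref{eq:scale}, the integrated covariance of $D_{W+\hat W}$ is $2^{5/3}v_1$. Finally, $U$,
$V$ and $\bar V-U$ differ from $R(W)$, $R(W+\hat W)$ and $\int k'\bar D$ by $O(N^{-2})$ in
$L_2$. This proves \eqref{eq:mom}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:const}]
The last proof shows that $v_1$ and $v_2$ are finite and nonnegative. To bound $v_1$ we
compute the gradient of $R$. The computation is the Brownian version of the fact that the
derivative of isotonic regression is averaging over its blocks \cite{MW00}.

Let $w_{[x,y]}$ be the linear interpolant of $w$ between $x$ and $y$. Then
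\[
D_w(s)=\sup_{x<s<y}\bigl\{w(s)-w_{[x,y]}(s)-\tfrac12(s-x)(y-s)\bigr\}.
\]
For fixed $s$ we have $D_W(s)>0$ a.s., by the law of the iterated logarithm. The supremum is
attained at the endpoints of the component $J(s)$ of $\{D_W>0\}$ that contains $s$. This
maximizer is a.s.\ unique, because a continuous Gaussian process on a $\sigma$-compact metric
space whose increments all have positive variance has a.s.\ at most one maximizer
\cite[Lemma 2.6]{KP90}. By Fubini's theorem, a.s.\ these statements hold for almost all $s$.

Let $H'=\eta\in L_2(\R)$. The maximizers for $W+xH$ stay in a bounded set for $|x|\le1$ and
$|s|\le N$, and converge to the unique maximizer as $x\to0$. So the derivative of $D_W(s)$ in
the direction $H$ is $H(s)-H_{J(s)}(s)$. Let $\Pi$ be the orthogonal projection in $L_2(\R)$
that averages over each component. Dominated convergence and integration by parts on each
component show that $R$ has derivative $-\langle k-\Pi k,\eta\rangle$ in the direction $H$.
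Also, $x\mapsto R(W+xH)$ is a difference of finite convex functions and is therefore locally
absolutely continuous. A square integrable functional that is absolutely continuous along
Cameron--Martin directions and has a square integrable gradient belongs to the Gaussian Sobolev
space \cite[Chapter 5]{Bo98}. This applies to $R$, with $\nabla R=-(k-\Pi k)$.

Since $\Pi$ is a projection, Gaussian integration by parts and Lemma \ref{lem:rep} give
\[
E\|\nabla R\|_2^2=-E\langle\nabla R,k\rangle=-E\{R(W)L\}=\mu\e_n^2+O(N^{-11/5}).
\]
The length $|J(s)|$ has Gaussian tails, by Lemma \ref{lem:loc}(i). The midpoint of $J(s)$ has
mean $s$, by reflection symmetry. A Taylor expansion of $k$ therefore gives
$E\nabla R(s)=O(\|k''\|_\infty)=O(N^{-5/2})$. For $|s|>2N$ we also have
$|E\nabla R(s)|\le\|k\|_\infty P\{|J(0)|\ge|s|-N\}$. Hence $\|E\nabla R\|_2^2=O(N^{-4})$. If
$R_j$ is the projection of $R(W)$ on the $j$th Wiener chaos, then
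\[
2\var R(W)=2\sum_{j\ge1}ER_j^2\le\sum_{j\ge1}jER_j^2+ER_1^2
=E\|\nabla R\|_2^2+\|E\nabla R\|_2^2 .
\]
Dividing by $\e_n^2$ and letting $N\to\infty$ gives $2v_1\le\mu$.

To evaluate $\mu$, let $\Psi$ be the slope of the minorant of $W(s)+s^2/2$. Put $c=W-D_W$ and
$M(y)=\min_s\{W(s)+(s-y)^2/2\}$. Along the completed graph $\{(s,y)\}$ of $\Psi$, with $x=y-s$,
we have $dc=x\,ds$ and $M(y)=c(s)+x^2/2$. Hence
\[
M\,dy=(c-x^2/2)\,ds+d(cx+x^3/6).
\]
Integrate over $0\le s\le A$, take expectations, divide by $A$ and let $A\to\infty$. The
boundary terms have expectation $O(A^{1/2})$, and $EM(y)$ does not depend on $y$. We obtain
$EM(0)=-3\mu-\frac12E\Psi(0)^2$. By the switch relation and scaling, $\Psi(0)$ has the law of
$2^{2/3}\mathbb C$, and $M(0)$ has that of $-2^{1/3}\max_s\{W(s)-s^2\}$. The identity
$E\max_s\{W(s)-s^2\}=3E\mathbb C^2$ of \cite{Gr11,Ja13} now gives $3\mu=2^{4/3}E\mathbb C^2$.
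\end{proof}

\subsection{Proofs of Theorem \ref{thm:np} and Corollary \ref{cor:lower}}

We need two elementary expansions. Let $Z$ be standard normal and independent of $(X,X')$. If
$|\vartheta|^{3/2}+E|X|^3\le\delta$ and $\delta\to0$, Taylor's formula gives
\[
P\{(1-\vartheta)Z+X\le EX+y\}=\Phi(y)+y\phi(y)\{\vartheta-\tfrac12\var X\}+O(\delta).
\]
So, locally uniformly in $\beta\in(0,1)$, the $\beta$-quantile of $(1-\vartheta)Z+X$ is
\begin{equation}\label{eq:quant}
EX+\Phi^{-1}(\beta)\{1-\vartheta+\tfrac12\var X\}+O(\delta).
\end{equation}
Next, $\Phi\{z(1+x')-x\}-\Phi\{-z(1+x')-x\}$ is even in $x$, and Taylor's formula gives
\begin{equation}\label{eq:cover}
P\{|Z+X|\le z(1+X')\}=1-\alpha-z\phi(z)\{EX^2-2EX'\}+O(EX^4+EX'^2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Multiply the Studentized statistics by the constant $\bar S^{1/2}/\sigma_{nh}$. Since $Y_n$ and
$\hat Y_n$ are $\Ot(1)$, \eqref{eq:stud} shows that the rescaled bootstrap statistic is
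$\approx\hat Y_n-Y_n$. By Lemmas \ref{lem:approx} and \ref{lem:rep},
\begin{equation}\label{eq:Y}
Y_n\approx(1-\mu\e_n^2)L+U+c_n,\qquad
\hat Y_n\approx(1-\mu_2\e_n^2)(L+\hat L)+V+\hat c_n .
\end{equation}

By Lemma \ref{lem:couple}(i), the bootstrap quantiles may be computed conditionally on
$\mathcal F$. Given $\mathcal F$, the variable $\hat L$ is standard normal and independent of
$V$. By Lemma \ref{lem:rep} and Markov's inequality, $E(|V|^3\mid\mathcal F)$ is negligible.
Markov's inequality also shows that a negligible variable exceeds $CN^{-11/5}$ with conditional
probability at most $N^{-3}$, outside an event of probability $O(N^{-p})$ for all $p$. We may
therefore apply \eqref{eq:quant} conditionally, at levels within $N^{-3}$ of $\alpha/2$ and
$1-\alpha/2$. Up to negligible terms, the rescaled bootstrap quantiles are
\[
(1-\mu_2\e_n^2)L+\bar V+\hat c_n-Y_n\;\pm\;
z\{1-\mu_2\e_n^2+\tfrac12\var(V\mid W^\perp)\}.
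\]

By \eqref{eq:stud}, $\theta_n\in\CI_n$ if and only if $Y_n+b_n$ lies between two bounds that
differ negligibly from these. By \eqref{eq:Y}, up to negligible changes in the bounds this is
the event $|L+X|\le z(1+X')$, where
\[
X=\frac{2U-\bar V+b_n+2c_n-\hat c_n}{1-(2\mu-\mu_2)\e_n^2},\qquad
1+X'=\frac{1-\mu_2\e_n^2+\frac12\var(V\mid W^\perp)}{1-(2\mu-\mu_2)\e_n^2}.
\]
The pair $(X,X')$ is a function of $W^\perp$, and so is independent of $L$. Since $L$ has a
bounded density,
\begin{equation}\label{eq:final}
P\{\theta_n\in\CI_n\}=P\{|L+X|\le z(1+X')\}+O(N^{-11/5}).
\end{equation}

The assertion is trivial when $|b_n|>1$, so let $|b_n|\le1$. Lemma \ref{lem:rep} gives
$EX^4+EX'^2=O(b_n^4+N^{-3})$. The cross terms with $b_n$ in $EX^2$ are
$O(|b_n|N^{-17/10})=O(b_n^4+N^{-34/15})$. Up to $O(b_n^4+N^{-11/5})$ we therefore have
\[
EX^2-2EX'=b_n^2+E(2U-\bar V)^2+4(\mu_2-\mu)\e_n^2-EV^2+E\bar V^2 .
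\]
Now $(2U-\bar V)^2+\bar V^2=2U^2+2(\bar V-U)^2$. By \eqref{eq:mom}, the right side equals
\[
b_n^2+\bigl\{4(2^{2/3}-1)\mu+2v_1+2v_2-2^{5/3}v_1\bigr\}\e_n^2+O(N^{-3})
=b_n^2+\Gamma\e_n^2+O(N^{-3}).
\]
The expansion follows from \eqref{eq:cover}. The inequalities in \eqref{eq:Gamma} follow from
Lemma \ref{lem:const} and $2^{2/3}>19/12$. Without Studentization the proof is the same, and
\eqref{eq:stud} is not needed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
By passing to subsequences we may assume that $nh^5$ converges in $[0,\infty]$.

If the limit is zero, Theorem \ref{thm:np} shows that the undercoverage is
\[
z\phi(z)\{\kappa_1(nh^3)^{-2/3}+\kappa_2nh^5\}\{1+o(1)\}.
\]
For $h=cn^{-5/21}$ the first factor in braces is $(\kappa_1c^{-2}+\kappa_2c^5)n^{-4/21}$. The
minimum of $\kappa_1c^{-2}+\kappa_2c^5$ is $7(\kappa_1/5)^{5/7}(\kappa_2/2)^{2/7}$, attained at
$c^7=2\kappa_1/(5\kappa_2)$.

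If the limit is finite and positive, then $b_n\to b\ne0$. By \eqref{eq:final} the coverage tends
to $\Phi(z-b)-\Phi(-z-b)<1-\alpha$.

If the limit is infinite, we use only Section \ref{sec:local}. Take $\psi=\chi$ in
\eqref{eq:decomp}, with and without hats. The first term on the right is centered with variance
at most $2$. The other terms are $\Ot(N^{-1/2}+N^{1/2}n^{-1/3})=o_p(1)$. Together with
\eqref{eq:stud}, this shows that $Y_n$ and the rescaled bootstrap quantiles are $O_p(1)$. Since
$|b_n|\to\infty$, the coverage tends to zero.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:smooth} and Lemma \ref{lem:kernel}}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Here $N$ grows like a power of $n$, so powers of $\log n$ are of smaller order than any power of
$N$. Put $N_0=h_0/\ell\ge N$ and $\rho=\rho_K(h_0/h)$.

\medskip\noindent\emph{Step 1: the pilot estimate.}
In local coordinates $\tilde F_{nh_0}$ is $m_n+\eta_0$, where
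\[
\eta_0=K_{N_0}*(\Psi_n-m_n)+\beta_n,\qquad \beta_n=K_{N_0}*m_n-m_n .
\]
Let $|s|\le3N$ and $i\in\{0,1,2\}$. Since $m_n''=O(\ell)$ and $nh_0^5=O(1)$, we have
$\beta_n^{(i)}(s)=O(\ell N_0^{2-i})=O(N_0^{-1/2-i})$. Apply \eqref{eq:decomp} with
$\psi=K_{N_0}^{(i)}(s-\cdot)/g_n$, and add the bounds \eqref{eq:crude}, \eqref{eq:design} and
Lemma \ref{lem:couple}(iii) over $O(N_0)$ cells. Using
$\omega/g_n=1+O(h_0)=1+O(N_0^{-3/2})$, we get uniformly in $s$
\begin{equation}\label{eq:pilot}
\eta_0^{(i)}(s)=\beta_n^{(i)}(s)+\int K^{(i)}_{N_0}(s-x)\,dW(x)+\Ot(N_0^{-1-i})
=\Ot(N^{-1/2-i}).
\end{equation}

Let $\eta(s)=\eta_0(s)\varphi(s/N)$, where $\varphi$ is a fixed smooth function equal to $1$ on
$[-2,2]$ and to $0$ outside $[-3,3]$. For a suitable $C$, the data satisfy
\[
\gamma_n[-3N,3N]\le12N,\qquad \|\eta^{(i)}\|_\infty\le N^{-1/2-i}\log^Cn\quad(i=0,1,2),
\]
except with probability at most $\exp(-\log^2n)$. The exceptional event does not affect the
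expansion, and we set $\eta=0$ on it. Put $\bar\eta=\eta(g_n/q_n)^{1/2}$ and
$H(s)=\int_0^s\bar\eta$.

The functions $m_n+\eta_0$ and $m_n+\eta$ are nondecreasing. On $[-2N,2N]$ they agree and have
derivative in $[1/2,2]$. For indicators drawn from either of them, Hoeffding's inequality and
Lemma \ref{lem:loc}(ii) show that the MLE on $[-N,N]$ equals the MLE computed from $[-2N,2N]$
alone, except with probability $O(N^{-p})$ for all $p$. So we may draw the bootstrap indicators
with success probabilities $F_0(T_i)+a\eta(s_i)$.

\medskip\noindent\emph{Step 2: a change of measure.}
Given $\mathcal F$, let $Q_1$ be this law of the indicators $\Delta_i^\circ$. Let $Q_0$ be their
law with success probabilities $p_i=F_0(T_i)$. Under both laws, form $Y_n^\circ$, $\xi_n^\circ$
and $W^\circ$ from the pairs $(T_i,\Delta^\circ_i)$ by the rules that define $Y_n$, $\xi_n$ and
$W$. Under $Q_0$ the process $W^\circ$ is a standard Brownian motion, and unconditionally the
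pairs are a sample from the original model. The likelihood ratio is
\[
\frac{dQ_1}{dQ_0}=\prod_{|s_i|\le3N}(1+y_i),\qquad
y_i=\frac{a\eta(s_i)(\Delta^\circ_i-p_i)}{p_i(1-p_i)} .
\]
Its second moment under $Q_0$ is at most $\exp(\int\eta^2q_n^{-1}d\gamma_n)\le\exp(\log^{C'}n)$.
By the Cauchy--Schwarz inequality, all $\Ot$ bounds pass from $Q_0$ to $Q_1$. This applies to
\eqref{eq:stud} and Lemma \ref{lem:approx}. Since $k_0\eta=k\bar\eta$, the rescaled bootstrap
statistic is, under $Q_1$,
\begin{equation}\label{eq:root}
\approx Y_n^\circ-\langle k,\bar\eta\rangle\approx L(W^\circ-H)+R(W^\circ)+c_n .
\end{equation}

We next expand the likelihood ratio under $Q_0$. We have $\sum y_i=\int(\eta/q_n)\,d\xi_n^\circ$.
Its difference from $\int\bar\eta\,dW^\circ$ is a sum over $O(N)$ cells. The terms are
conditionally independent and centered, and have second moments bounded by a power of $n$. By
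Lemma \ref{lem:couple}(iii) they are $\Ot(N^{-3/2}n^{-1/6})$. Truncation and Hoeffding's
inequality bound the sum by $\Ot(N^{-1}n^{-1/6})$.

There are $O(nh)$ variables $y_i$, each $\Ot((nh)^{-1/2})$. So $\sum|y_i|^3=\Ot(n^{-1/3})$.
Hoeffding's inequality and \eqref{eq:basic} give $\sum y_i^2=\|\bar\eta\|_2^2+\Ot(n^{-1/3})$.
Thus
\[
\log\frac{dQ_1}{dQ_0}=\int\bar\eta\,dW^\circ-\tfrac12\|\bar\eta\|_2^2+\Ot(N^{-1}n^{-1/6}).
\]
The main term is the logarithm of the Cameron--Martin density for the shift $H$. This density
also has second moment at most $\exp(\log^{C'}n)$, so the $L_1(Q_0)$ distance between the two
densities is negligible. Hence, under $Q_1$, the law of $W^\circ-H$ is at negligible total
variation distance from Wiener measure.

Now apply Lemma \ref{lem:shift} with the function $\bar\eta$, which is fixed given $\mathcal F$,
and then Lemma \ref{lem:rep}. Up to negligible errors in value and in total variation,
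\eqref{eq:root} has the conditional law of
\[
(1-\mu\e_n^2)L^\circ+U^\circ+c_n-\mu\langle k',\bar\eta'\rangle ,
\]
where $(L^\circ,U^\circ)$ is a copy of $(L,U)$ independent of $\mathcal F$. By \eqref{eq:quant},
the rescaled bootstrap quantiles are, up to negligible terms,
\[
c_n-\mu\langle k',\bar\eta'\rangle\pm z\{1-\mu\e_n^2+\tfrac12v_1\e_n^2\}.
\]

\medskip\noindent\emph{Step 3: the coverage probability.}
We have $\langle k',\bar\eta'\rangle=-\langle k'',\bar\eta\rangle$ and $\|k''\|_1=O(N^{-3/2})$.
On $[-N,N]$, $\bar\eta=\eta_0\{1+O(h)\}$. So \eqref{eq:pilot} gives
\[
\langle k',\bar\eta'\rangle=-\int(K_{N_0}*k'')\,dW-\langle k'',\beta_n\rangle+\Ot(N^{-5/2}).
\]
Substitute $dW=Lk\,ds+dW^\perp$. The coefficient of $L$ is
$\langle k',K_{N_0}*k'\rangle=\rho\e_n^2+O(hN^{-2})$. Therefore
$\langle k',\bar\eta'\rangle\approx\rho\e_n^2L+\Lambda$, where $\Lambda$ is a function of
$W^\perp$ that is $O(N^{-2})$ in every $L_p$. Using \eqref{eq:Y} as before, we obtain
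\eqref{eq:final} for $\CI_n^\circ$, with
\[
X=\frac{U+\mu\Lambda+b_n}{1-\mu(1-\rho)\e_n^2},\qquad
1+X'=\frac{1-\mu\e_n^2+\frac12v_1\e_n^2}{1-\mu(1-\rho)\e_n^2}.
\]
Up to $O(b_n^4+N^{-11/5})$ we have $EX^2=b_n^2+v_1\e_n^2$ and $2X'=(v_1-2\mu\rho)\e_n^2$. The
theorem follows from \eqref{eq:cover}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $\varphi(u)=\int\cos(ux)K(x)\,dx$ and $\nu(du)=u^2\,du$. By Parseval's identity,
$\int\varphi^2\,d\nu<\infty$ and $\rho_K(1)=\int\varphi^3\,d\nu\big/\int\varphi^2\,d\nu$. Jensen's
inequality gives the classical bound $\varphi(2u)\ge2\varphi(u)^2-1$. So $|\varphi(u)|>0.85$
implies $\varphi(2u)>0.445$. Dilation by $2$ multiplies $\nu$ by $8$. Writing
$A=\nu\{|\varphi|>0.85\}<\infty$, we conclude that
\[
\nu\{0.445<|\varphi|\le0.85\}\ge7A .
\]
The function $x^2(7/8-x)$ is nonnegative on $[0,0.445]$, at least $1/56$ on $[0.445,0.85]$, and
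at least $-1/8$ on $[0.85,1]$. Hence
\[
\int\varphi^2\bigl(\tfrac78-|\varphi|\bigr)\,d\nu\ge\tfrac7{56}A-\tfrac18A=0,
\]
which gives $|\rho_K(1)|\le7/8$. Finally,
$|\int K'(K_\lambda*K')|=|\int K(K_\lambda''*K)|\le\lambda^{-3}\|K''\|_\infty$.
\end{proof}

\end{document}
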